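# Minimax rate and collapse of the product-limit estimator for truncated-censored α-mixing data without separated supports

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Benseradj and Guessoum (2023) base their study of a kernel M-estimator for left truncated and right censored (LTRC) data on a uniform $n^{-1/2}$ rate for the product-limit estimator. They assume that the truncation times begin strictly before the lifetimes and censoring times. We determine what remains of this rate when the supports may begin at the same point. The distributions are continuous, and the mixing coefficients have a regular bound of order $k^{-\lambda}$, $\lambda>1$, or smaller. We find, up to constants, the minimax rate for the lifetime distribution away from the right endpoint, over a neighbourhood of any given model. It is $n^{-1/2}$ if and only if an explicit integral is finite. A second criterion gives a dichotomy: either the product-limit estimator attains this rate, or it is inconsistent for some sequence with the given marginal law and mixing bound. The second case occurs, for suitable models, under every such bound that does not force $m$-dependence. We also deduce a lower bound for the regression function.

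**MATHEMATICS SUBJECT CLASSIFICATION**

62G05; 62G20; 62N02

## 1 Introduction

Let $Y$ be a lifetime, $T$ a left truncation time and $W$ a right censoring time, with distribution functions $F$, $L$ and $G$. A subject is observed only if $T\le Z:=Y\wedge W$. Let $H$ be the distribution function of $Z$, and write $a_Q,b_Q$ for the endpoints of the support of a distribution function $Q$. The usual identifiability condition at the left end is $a_L\le a_H$.

For independent data, the case of equality has been studied at length. Without censoring, Woodroofe (1985) proved that the product-limit estimator is consistent under the identifiability conditions alone, and has rate $n^{-1/2}$ if $\int dF/L<\infty$. Stute (1993), Zhou and Yip (1999) and Stute and Wang (2008) gave representations and limit theorems under integrability conditions of this kind.

For α-mixing data, Sun and Zhou (2001), Chen and Dai (2003) and Liang (2011) gave sufficient conditions for uniform rates. Benseradj and Guessoum (2023, Appendix, Lemma 1) proved that the LTRC product-limit estimator $F_n$ satisfies
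$$\sup_{y\le b}|F_n(y)-F(y)|=O_{\mathbf P}(n^{-1/2}),\qquad b<b_H, \tag{1.1}$$
if $a_L<a_H$ and $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$. This is the step that lets them use estimated weights in their M-estimator. The strict inequality is a real restriction: their own simulation design has $a_L=a_H=-\infty$.

The aim of this paper is to find how far (1.1) extends. We prove a lower bound for all estimators, and show that a small modification of $F_n$ attains it. We then decide when $F_n$ itself does. For example, suppose that $L\asymp F^\gamma$ near the left endpoint and that the mixing bound is $k^{-\lambda}$, $\lambda>1$. The worst case over such sequences is as follows.

| Range of $\gamma$ | Minimax rate | Product-limit estimator |
|---|---|---|
| $\gamma<\frac{\lambda-1}{\lambda+1}$ | $n^{-1/2}$ | attains it |
| $\gamma=\frac{\lambda-1}{\lambda+1}$ | $(\log n/n)^{1/2}$ | attains it |
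| $\frac{\lambda-1}{\lambda+1}<\gamma<\lambda$ | $n^{-\lambda/((\lambda+1)(\gamma+1))}$ | attains it |
| $\gamma\ge\lambda$ | $n^{-\lambda/((\lambda+1)(\gamma+1))}$ | can be inconsistent |

Thus neither of Woodroofe's theorems extends unchanged to α-mixing data. We know of no earlier necessary condition, or minimax lower bound, for this problem under dependence.

Our integral condition has the form of the quantile condition of Doukhan, Massart and Rio (1994) for partial sums, whose optimality was studied by them and by Bradley (1997). The upper bound needs a maximal inequality under exactly this condition. Related results are those of Doukhan, Massart and Rio (1995) for β-mixing, Shao and Yu (1996) for weighted empirical processes, and Rio (2017, Chapter 7) for the unweighted process. The lower bound is a two-point argument in the spirit of Donoho and Liu (1991), applied to moving minima of the type introduced by de Haan (1984).

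Section 2 defines the estimators, Section 3 states the results and Section 4 gives examples. The proofs are in Section 5, and the maximal inequality is in the Appendix.

## 2 Model and Estimator

The variables $Y,T,W$ are independent. Put $\delta=\mathbb I_{\{Y\le W\}}$ and $\mu=\mathbb P(T\le Z)$, and let $\Pi$ be the law of $(Z,\delta)$ before truncation. The *observed law* is the law of $(T,Z,\delta)$ given $T\le Z$.

As in Benseradj and Guessoum (2023), the records $\zeta_i=(T_i,Z_i,\delta_i)$, $1\le i\le n$, come from a stationary sequence whose marginal is the observed law. We write $\mathbf P,\mathbf E$ for probability and expectation, and
$$\alpha(k)=\sup\{|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|:A\in\sigma(\zeta_i,i\le0),\ B\in\sigma(\zeta_i,i\ge k)\}.$$
Define
$$C(y)=\mathbf P(T\le y\le Z)=\frac{L(y)(1-H(y))}{\mu},\qquad \mathbf H_1(y)=\mathbf P(Z\le y,\delta=1)=\frac1\mu\int_{-\infty}^yL(1-G)\,dF,$$
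with empirical versions $C_n$ and $\mathbf H_{1,n}$. The cumulative hazard $\Lambda=-\log(1-F)$ satisfies $d\mathbf H_1=C\,d\Lambda$. The estimator of Tsai, Jewell and Wang (1987) is
$$1-F_n(y)=\prod_{i=1}^n\Big(1-\frac{\delta_i\mathbb I_{\{Z_i\le y\}}}{nC_n(Z_i)}\Big).$$

Given a bound $\rho(k)$ on $\alpha(k)$, put
$$k_n=\min\{k\ge1:n\rho(k)\le k\},\qquad C_n^*=\max(C_n,k_n/n).$$
Let $F_n^*$ be defined like $F_n$, with $C_n^*$ in place of $C_n$. It requires no knowledge of $F$, $L$ or $G$, and it equals $F_n$ when $\rho\equiv0$. Guarding against small risk sets is an old idea (Woodroofe 1985; Lai and Ying 1991). Only the choice of $k_n$ is specific to this paper.

## 3 Assumptions and main results

### 3.1 Assumptions

**Assumption A.** $F,L,G$ are continuous, $a_L\le a_H$, and $b$ is a fixed point with $a_F<b<b_H$.

**Assumption M.** The sequence $\rho(k)\in[0,1]$, $k\ge1$, is nonincreasing. For some $\lambda>1$ and $c_0\ge1$,
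$$\rho(jk)\le c_0\,j^{-\lambda}\rho(k)\qquad\text{for all integers }j,k\ge1.$$

**Comments on the Assumptions**

1. Assumption A allows $a_L=a_F$, finite or not. It imposes no regularity on the left tails.
2. Assumption M covers polynomial bounds with exponent greater than one and geometric bounds. It also covers $m$-dependence and independence.

### 3.2 Main results

For $u>0$ let $q(u)=\min\{k\ge1:\rho(k)\le u\}$. Set
$$\phi(y)=\frac{q(\mathbf H_1(y))}{L(y)}\quad\text{for }a_F<y\le b,\qquad I=\int_{-\infty}^b\phi\,dF,$$
with $\phi(y)=\infty$ for $y\le a_F$. The function $\phi$ is nonincreasing and at least one. Let $r_n\in(0,1]$ be the unique solution of
$$r_n=\int_{-\infty}^b\min\Big(1,\frac{\phi}{nr_n}\Big)dF. \tag{3.1}$$
Then $r_n\to0$, $nr_n\to\infty$, and
$$nr_n^2=\int_{-\infty}^b\min(nr_n,\phi)\,dF\longrightarrow I\in(0,\infty]. \tag{3.2}$$

Call a model $(F',L,G')$ with continuous distributions a *neighbour* of $(F,L,G)$ if $1/2\le d\Pi'/d\Pi\le2$. Let $\mathcal P$ be the class of stationary sequences with $\alpha\le\rho$ whose marginal is the observed law of a neighbour. For a member of $\mathcal P$, $F'$ denotes its lifetime distribution.

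#### 3.2.1 Minimax Rate

**Theorem 3.1.** *Under Assumptions A and M, there is $c'>0$ such that the following hold for every sequence of estimators $\hat\theta_n$ of $F'(b)$.*

*i) For all $n$,*
$$\sup_{\mathcal P}\mathbf P\big(|\hat\theta_n-F'(b)|\ge c'r_n\big)\ge1/4.$$

*ii) If $s_n=o(r_n)$, there is a fixed member of $\mathcal P$ for which $\hat\theta_n-F'(b)$ is not $O_{\mathbf P}(s_n)$.*

The estimators in Theorem 3.1 may use the knowledge of $L$.

**Theorem 3.2.** *Under Assumptions A and M,*
$$\lim_{x\to\infty}\ \sup_{n\ge1}\ \sup_{\mathcal P}\ \mathbf P\Big(\sup_{y\le b}|F_n^*(y)-F'(y)|>xr_n\Big)=0.$$

#### 3.2.2 Dichotomy for the Product-Limit Estimator

Define
$$\tau=\limsup_{y\downarrow a_L}\frac{q(L(y))\,\mathbf H_1(y)}{L(y)}.$$

**Theorem 3.3.** *Suppose that Assumptions A and M hold.*

*i) If $\tau=0$, then for every member of $\mathcal P$ we have $F_n=F_n^*$ on $(-\infty,b]$ with probability tending to one. Hence $\sup_{y\le b}|F_n-F'|=O_{\mathbf P}(r_n)$.*

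*ii) If $\tau>0$, there is a stationary sequence with $\alpha\le\rho$ and with the observed law of $(F,L,G)$, and there are $y_j\downarrow a_L$ and $n_j\to\infty$, such that*
$$\liminf_{j\to\infty}\mathbf P\big(F_{n_j}(y_j)=1\big)>0,$$
*although $F(y_j)\to0$. If $\tau=\infty$, the probability can be made to tend to one.*

**Corollary 3.1.** *Under Assumptions A and M, the following are equivalent.*

*a) $I<\infty$.*

*b) The rate (1.1) holds for every member of $\mathcal P$.*

*c) Some estimator of $F'(b)$ has error $O_{\mathbf P}(n^{-1/2})$ for every member of $\mathcal P$.*

**Corollary 3.2.** *Let $\rho$ satisfy Assumption M. The estimator $F_n$ is uniformly consistent in probability on $(-\infty,b]$, for all models satisfying Assumption A and all stationary sequences with $\alpha\le\rho$, if and only if $\rho(k)=0$ for some $k$.*

**Remark 3.1. Special cases and scope.**

1. If $a_L<a_H$, then $I$ is at most a multiple of $\int_0^1q<\infty$, so $\lambda>1$ suffices for (1.1). This case also follows from Rio (2017, Theorem 7.2).
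2. For independent data, $q\equiv1$ and $I<\infty$ is Woodroofe's condition.
3. If $b>a_G$, exchanging $F$ with $G$ and $\delta$ with $1-\delta$ gives the same results for the product-limit estimator of $G$.
4. The negative results concern the worst case over a mixing class. In the example of Theorem 3.3(ii) the truncation times are serially dependent, as the model of Section 2 allows.

#### 3.2.3 Consequence for the Regression Function

Let $\psi$ be continuously differentiable, with $\psi(0)=0$ and $\inf\psi'>0$. Let $m(x)$ solve $\mathbb E[\psi(Y-\theta)\mid X=x]=0$.

**Corollary 3.3.** *Let $\lambda>1$ and $\gamma>(\lambda-1)/(\lambda+1)$. Consider the models in which $L(y)=y^\gamma$ on $[0,1]$, $W$ is uniform on $[2,3]$, and $Y$ lies in $[0,1]$ with a density between $1/2$ and $2$. Let the covariates be i.i.d. uniform on $[-1,1]^d$ and independent of everything else. For every sequence of estimators $\hat m_n$ and every*
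$$s_n=o\big(n^{-\lambda/((\lambda+1)(\gamma+1))}\big),$$
*there are such a model and a stationary observed sequence with $\alpha(k)\le k^{-\lambda}$ for which $\hat m_n-m(0)$ is not $O_{\mathbf P}(s_n)$.*

**Remark 3.2.** If $\gamma<1$ and $\lambda>3$, these models satisfy Assumptions (R), (R′), (E) and M of Benseradj and Guessoum (2023) at $x=0$, with errors independent of $X$. Only $a_L<a_H$ fails. For $d=1$, their Theorem 3.1(ii) gives the rate $n^{-2/5}$. By Corollary 3.3, no estimator has this rate in all these models when
$$3<\lambda<4,\qquad \frac{3\lambda-2}{2\lambda+2}<\gamma<1,$$
although the variance in their Theorem 3.2 is finite. We do not claim a matching upper bound for general regression functions.

## 4 Examples

**Polynomial mixing.** Let $\rho(k)\asymp k^{-\lambda}$ and $L\asymp F^\gamma$ near $a_F=a_L$. Then $\mathbf H_1\asymp F^{1+\gamma}$ and $\phi\asymp F^{-\beta}$, where $\beta=\gamma+(1+\gamma)/\lambda$. By (3.2), $nr_n^2$ is of order $1$, $\log(nr_n)$ or $(nr_n)^{1-1/\beta}$, according as $\beta<1$, $\beta=1$ or $\beta>1$. Also $q(L)\mathbf H_1/L\asymp F^{1-\gamma/\lambda}$. This gives the table in Section 1.

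**Geometric mixing.** Here $q(u)\asymp\log(e/u)$ on $(0,1]$, so $I<\infty$ reads $\int^b\log(e/\mathbf H_1)\,dF/L<\infty$. This is strictly stronger than Woodroofe's condition, as the case $L\asymp F\log^2(1/F)$ shows.

**The Gaussian design of Benseradj and Guessoum (2023).** The stationary lifetime is normal with variance about $5.27$, and the truncation time is normal with a smaller variance. Hence $\int^b dF/L=\infty$. So $I=\infty$ for every $\rho$, and no estimator of $F'(b)$ has rate $n^{-1/2}$ throughout $\mathcal P$.

## 5 Auxiliary results and proofs

Put $\eta=1-H(b)$. The letter $c$ denotes finite constants that depend only on $\rho$ and on lower bounds for $\mu$ and $\eta$. The letter $c'$ denotes positive constants that may also depend on the model and on $b$.

The function $q$ is nonincreasing and right-continuous, and $q(u)>k$ if and only if $\rho(k)>u$. Assumption M, with $k=q(u)$ and $j=\lceil(c_0/t)^{1/\lambda}\rceil$, gives
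$$q(tu)\le ct^{-1/\lambda}q(u)\quad(0<t\le1),\qquad \int_0^uq^\beta\le c\,u\,q(u)^\beta\quad(\text{fixed }0<\beta<\lambda). \tag{5.1}$$
If $k_n\ge2$, then $\rho(k_n-1)>k_n/(2n)$. Together with (5.1) and the definition of $k_n$, this yields
$$k_n/c\le q(k_n/n)\le k_n,\qquad k_n/n\to0. \tag{5.2}$$
On $(-\infty,b]$ we have
$$\eta L\le C\le L/\mu,\qquad d\mathbf H_1\le L\,dF/\mu,\qquad dF\le d\Lambda\le dF/\eta. \tag{5.3}$$
In particular $\mathbf H_1\le LF/\mu$. Therefore $q(L)\le c\,q(\mathbf H_1)$ on $(a_F,b]$.

### 5.1 Lower Bounds

Both negative results use a sequence in which a chosen family of rare records occurs in runs as long as $\rho$ permits. Theorem 3.1 applies this to early deaths, and Theorem 3.3(ii) to early entries.

Put $\ell(v)=q(2v)$, so that $\ell(v)=1$ for $v\ge1/2$. Let $\kappa:(0,\infty)\to[1/2,2]$ be measurable. Take a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $\kappa(v)\,dv/\ell(v)$ on each line $\{j\}\times(0,\infty)$. A point $(j,v)$ *covers* the times $j,\dots,j+\ell(v)-1$.

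Let $V_i$ be the smallest $v$ among the points that cover $i$. Given the Poisson process, draw the $\zeta_i$ independently from a fixed Markov kernel evaluated at $V_i$.

**Lemma 5.1.** *The sequence $(\zeta_i)$ is stationary, $V_i$ has hazard rate $\kappa$, and $\alpha\le\rho$. If $\kappa$ and $\kappa'$ agree on $(1,\infty)$, the total variation distance between the corresponding laws of $(\zeta_1,\dots,\zeta_n)$ is at most $\frac12(e^\Delta-1)^{1/2}$, where*
$$\Delta=2\int_0^1(\kappa'-\kappa)^2\Big(1+\frac n\ell\Big)dv.$$

**Proof.** Stationarity is clear. The values $v$ of the points covering $i$ form a Poisson process of intensity $\kappa$, which gives the law of $V_i$.

Rebuild $(\zeta_i)_{i\ge k}$ using only the points with $j\ge1$. The result is independent of $(\zeta_i)_{i\le0}$. It differs from the original only if a point with $j\le0$ covers $k$. Hence
$$\alpha(k)\le\int\kappa\,\frac{(\ell-k)_+}{\ell}\,dv\le2\,\mathrm{Leb}\{v:\ell(v)>k\}=\rho(k).$$

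The points with $v\le1$ that cover some time in $[1,n]$ form a finite Poisson process. Its likelihood ratio has second moment
$$\exp\int_0^1\frac{(\kappa'-\kappa)^2}{\kappa}\,\frac{n+\ell-1}{\ell}\,dv\le e^\Delta.$$
The other ingredients of the sample have the same law in both cases. The Cauchy–Schwarz inequality completes the proof. $\square$

Define the *rank* of a record by $U=\mathbf H_1(Z)$ if $\delta=1$, and by $U=\mathbf H_1(\infty)+\mathbf H_0(Z)$ if $\delta=0$, where $\mathbf H_0(z)=\mathbf P(Z\le z,\delta=0)$. Under the observed law, $U$ is uniform on $(0,1)$.

**Proof of Theorem 3.1.**

*1) A family of models.* Fix $y_0\in(a_F,b]$ with $\Lambda(y_0)\le1/8$. Then also $\mathbf H_1(y_0)\le1/8$. Let $\mathcal G$ be the set of Borel functions $g:\mathbb R\to[0,1]$ that vanish on $(y_0,\infty)$. It is complete in the uniform norm.

For $g\in\mathcal G$, let $\Pi_g$ be the probability proportional to $(1+\delta g(z))\Pi$. It is the law of $(Z,\delta)$ for independent variables whose hazards are the two cause-specific hazards of $\Pi_g$. These hazards are unchanged beyond $y_0$. With the same $L$, we obtain a neighbour whose lifetime hazard is
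$$d\Lambda_g=\frac{1+g}{1+\bar g}\,d\Lambda,\qquad \bar g(y)=\int_y^\infty g(z)\,\frac{1-H(z)}{1-H(y)}\,d\Lambda(z). \tag{5.4}$$
Its observed law has density proportional to $1+\delta g(Z)$ with respect to the original observed law.

Let $V=-\log(1-U)$, with $U$ the rank in the original model. Almost surely $\delta g(Z)=\tilde g(V)$, for a function $\tilde g$ that vanishes on $(1/4,\infty)$. Thus the law of a record given $V$ does not depend on $g$. Under the model $g$, the hazard rate of $V$ is
$$\kappa_g(v)=\frac{1+\tilde g(v)}{1+e^v\int_v^\infty\tilde g(s)e^{-s}ds}\in[1/2,2].$$
Lemma 5.1, with this conditional law as the kernel, gives a member $\mathbf P_g$ of $\mathcal P$.

*2) Separation.* For $0<\varepsilon\le1$ put
$$\xi(y)=\varepsilon\min\Big(1,\frac{\phi(y)}{nr_n}\Big)\mathbb I_{\{y\le y_0\}},\qquad A=\int\xi\,d\Lambda.$$
Since $\phi$ is nonincreasing, (3.1) gives
$$A\ge\int\xi\,dF\ge\varepsilon r_nF(y_0).$$
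Suppose that $g$ and $g+\xi$ both belong to $\mathcal G$. The densities in (5.4) differ by at least $\xi/2-2\bar\xi$, and $\bar\xi(y)\le A\,\mathbb I_{\{y\le y_0\}}$. Hence
$$\Lambda_{g+\xi}(b)-\Lambda_g(b)\ge A/2-2A\Lambda(y_0)\ge A/4.$$
Both cumulative hazards are at most $2\Lambda(b)$, so
$$F_{g+\xi}(b)-F_g(b)\ge c'\varepsilon r_n. \tag{5.5}$$

*3) Closeness of the samples.* On $(0,1/4]$ we have $|\kappa_{g+\xi}-\kappa_g|\le\tilde\xi+3\int\tilde\xi\,dv$, and the difference is zero elsewhere. On this interval $u=1-e^{-v}$ satisfies $v\le2u$ and $dv\le2\,du$, so $\ell(v)\ge q(u)/c$. By (5.3) and (3.1),
$$\int\frac{\tilde\xi^2}{\ell}\,dv\le c\int\frac{\xi^2\,d\mathbf H_1}{q(\mathbf H_1)}\le c\int\frac{\xi^2}{\phi}\,dF\le\frac{c\varepsilon}{nr_n}\int\xi\,dF\le\frac{c\varepsilon^2}{n}.$$
Since $\int_0^1\ell\le c$, the Cauchy–Schwarz inequality also gives $(\int\tilde\xi\,dv)^2\le c\varepsilon^2/n$. Together with $\tilde\xi\le\varepsilon$, this yields $\Delta\le c\varepsilon^2$. So there is $\varepsilon_0>0$, independent of $n$ and $g$, such that
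$$\varepsilon\le\varepsilon_0\ \Longrightarrow\ \text{the two laws of the sample are within }1/2\text{ in total variation.} \tag{5.6}$$

*4) Conclusion.* Take $g=0$ and $\varepsilon=\varepsilon_0$. The two events that $\hat\theta_n$ is closer to one of the targets than half the bound (5.5) are disjoint. By (5.6), their probabilities under the respective laws add up to at most $3/2$. This proves (i).

For (ii), suppose that the error is $O_{\mathbf P}(s_n)$ under every $\mathbf P_g$. Then $\mathcal G$ is the union, over integers $K\ge1$, of
$$\mathcal G_K=\{g:\mathbf P_g(|\hat\theta_n-F_g(b)|\le Ks_n)\ge0.9\ \text{ for all }n\ge K\}.$$
These sets are closed. Indeed, $F_g(b)$ is continuous in $g$, and by Lemma 5.1 so is the law of the sample, in total variation, for each fixed $n$.

By Baire's theorem some $\mathcal G_K$ contains a ball of $\mathcal G$, with centre $g^*$ say. For a small fixed $\varepsilon\le\varepsilon_0$ and all $n$, this ball contains $g=(1-\varepsilon)g^*$ and $g+\xi$. As $s_n=o(r_n)$, this contradicts (5.5) and (5.6) for large $n$. $\square$

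**Proof of Theorem 3.3(ii).** Choose $y_j\downarrow a_L$ such that
$$0<\tau_j:=\frac{q(L(y_j))\mathbf H_1(y_j)}{L(y_j)}\to\tau,\qquad \frac{L(y_1)}\mu\le\frac12,\qquad \frac{L(y_{j+1})}\mu\le\frac{\mathbf H_1(y_j)}2.$$
Consider the sets of records
$$E_j=\{T\le y_j\},\qquad D_j=\{Z\le y_j,\ \delta=1\}\subset E_j,\qquad D=\bigcup_j(D_j\setminus E_{j+1}).$$
We have $\mathbf P(E_j)\le L(y_j)/\mu$. Therefore $\mathbf P(D)\le1/2$, and
$$E_j\cap D\subset D_j,\qquad \mathbf P(E_j\cap D)\ge\mathbf H_1(y_j)/2.$$

Put $\Phi_0(t)=\mathbf P(\{T\le t\}\setminus D)$ and $\Phi_1(t)=\mathbf P(\{T\le t\}\cap D)$. Let $U'=\Phi_0(T)$ off $D$, and $U'=\mathbf P(D^c)+\Phi_1(T)$ on $D$. Then $U'$ is uniform, so $V=-\log(1-U')$ is standard exponential. Moreover $V>1/2$ on $D$, and $V\le v_j:=2L(y_j)/\mu$ on $E_j\setminus D$.

Apply Lemma 5.1 with $\kappa\equiv1$ and with the law of a record given $V$ as the kernel. The resulting sequence has the required marginal and mixing bound. Let $n_j=\lceil\sqrt{\tau_j}/\mathbf H_1(y_j)\rceil$, and take $j$ so large that $v_j<1/2$.

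The probability that no point with $v\le v_j$ covers a time in $[1,n_j]$ is at least
$$\exp\Big(-v_j-\frac{n_jv_j}{\ell(v_j)}\Big)\ge\exp\Big(-\frac c{\sqrt{\tau_j}}-o(1)\Big).$$
On this event the sample has no record in $E_j\setminus D$.

Now condition on the points with $v<1/2$. The records at the times that they leave uncovered are i.i.d., and each lies in $E_j\cap D$ with probability at least $\mathbf H_1(y_j)/2$. The proportion of uncovered times tends to $e^{-1/2}>1/2$, by the ergodic theorem. So, with probability at least
$$e^{-c/\sqrt{\tau_j}}\big(1-e^{-\sqrt{\tau_j}/4}\big)-o(1),$$
the sample contains a record in $E_j$, and all such records lie in $E_j\cap D$.

These records are deaths no later than $y_j$, at almost surely distinct times. The last of them is alone in its risk set. Its factor in the product is zero, and so $F_{n_j}(y_j)=1$. $\square$

**Proof of Corollary 3.3.** Use the proof of Theorem 3.1 with $F$ uniform on $[0,1]$, $b=1/2$ and $\rho(k)=k^{-\lambda}$. Then $F_g$ has density proportional to $1+g$. The independent covariates change neither the mixing coefficients nor (5.6).

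The regression function is the constant $m_g$ that solves $\int_0^1\psi(y-\theta)(1+g(y))\,dy=0$. It is continuous in $g$, and it is bounded below by some $m_*>0$ over all $0\le g\le1$. Take $y_0\le m_*/2$. Then
$$\int_0^1\psi(y-m_g)(1+g+\xi)\,dy\le\psi(-m_*/2)\int\xi\,dF\le-c'\varepsilon r_n.$$
Since $\psi$ is increasing and Lipschitz on $[-1,1]$, it follows that $m_g-m_{g+\xi}\ge c'\varepsilon r_n$. This replaces (5.5) in Step 4, and $r_n$ was computed in Section 4. $\square$

### 5.2 Upper Bounds

We first control the risk set in relative terms.

**Lemma 5.2.** *For $t>0$ put*
$$R_n(t)=\sup_{y:\,L(y)>0}\frac{|C_n(y)-C(y)|}{tL(y)+q(L(y))/(nt)}.$$
*Then $\mathbf ER_n(t)\le c$. For $K\ge1$, the event*
$$\Omega_K=\{C_n(y)\ge\eta L(y)/2\ \text{ for all }y\le b\text{ with }L(y)\ge Kk_n/n\}$$
*has probability at least $1-cK^{-1/2}$.*

**Proof.** We have $\mathbb I_{\{T\le y\le Z\}}=\mathbb I_{\{T\le y\}}-\mathbb I_{\{Z<y\}}$. Both events on the right have probability at most $L(y)/\mu$. Apply Lemma A.1 to the probability integral transforms of $T$ and of $Z$, with $w=\mathbb I_{(0,s/\mu]}$. By (5.1),
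$$\mathbf E\sup_{L(y)\le s}|C_n(y)-C(y)|\le c\sqrt{s\,q(s)/n}.$$

The range $2^{-j-1}<L\le2^{-j}$ therefore contributes at most $cx_j/(1+x_j^2)$ to $\mathbf ER_n(t)$, where $x_j=t^{-1}(2^jq(2^{-j})/n)^{1/2}$. Since $x_{j+1}\ge\sqrt2\,x_j$, the sum over $j\ge0$ is at most $c$.

If $L\ge Kk_n/n$, then $q(L)\le k_n\le nL/K$. Hence $|C_n-C|\le2K^{-1/2}R_n(K^{-1/2})\,L$. Markov's inequality and (5.3) give the second claim. $\square$

**Proof of Theorem 3.2.** For a neighbour, $\mu$ and $\eta$ change by a factor of at most two. Also $\phi'\le c\phi$ and $dF'\le c\,dF$ on $(-\infty,b]$. By (3.1), its own rate is at most $cr_n$. It is therefore enough to treat the model $(F,L,G)$, with constants of type $c$.

Let $y_n=\inf\{y\le b:\phi(y)\le nr_n\}$, with $y_n=b$ if the set is empty. By (3.1),
$$F(y_n)\le r_n,\qquad \int_{y_n}^b\phi\,dF\le nr_n^2. \tag{5.7}$$
For numbers $x_i\in[0,1]$ we have $|\prod(1-x_i)-e^{-\sum x_i}|\le\sum x_i^2$. Since $1-F=e^{-\Lambda}$, it follows that
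$$\sup_{y\le b}|F_n^*-F|\le J_1+J_2+J_3+J_4,$$
where
$$J_1=\Lambda(y_n)+\int_{-\infty}^{y_n}\frac{d\mathbf H_{1,n}}{C_n^*},\qquad J_2=\sup_{y_n\le y\le b}\Big|\int_{y_n}^y\frac{d(\mathbf H_{1,n}-\mathbf H_1)}C\Big|,$$
$$J_3=\int_{y_n}^b\frac{|C_n^*-C|}{C\,C_n^*}\,d\mathbf H_{1,n},\qquad J_4=\sum_{i=1}^n\frac{\delta_i\mathbb I_{\{Z_i\le b\}}}{(nC_n^*(Z_i))^2}.$$

On $\Omega_K$ we have $C_n^*\ge\eta L/(2K)$ on all of $(-\infty,b]$. We also use that, for nonrandom $f\ge0$ supported in $(-\infty,b]$,
$$\mathbf E\int f\,\frac{d\mathbf H_{1,n}}L\le\frac1\mu\int f\,dF. \tag{5.8}$$

*1) The terms $J_1$ and $J_4$.* Recall that $nC_n^*\ge1$. On $\Omega_K$,
$$J_1+J_4\le cr_n+cK^2\int_{-\infty}^b\Big(\mathbb I_{\{y\le y_n\}}+\min\Big(1,\frac1{nL}\Big)\Big)\frac{d\mathbf H_{1,n}}L.$$
Since $1/(nL)\le\phi/(nr_n)$, the integral has mean at most $cr_n$, by (3.1), (5.7) and (5.8).

*2) The term $J_2$.* We may assume $y_n<b$. Apply Lemma A.1 to the rank $U$, with $f=\delta\,\mathbb I_{\{y_n<Z\le b\}}/C(Z)$ and
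$$w(u)=\frac{\mathbb I_{\{u\le\mathbf H_1(b)\}}}{\eta\,L(\mathbf H_1^{-1}(u)\vee y_n)}.$$
The range $u>\mathbf H_1(y_n)$ contributes at most $c\int_{y_n}^b\phi\,dF$ to $\int qw^2$. If $\mathbf H_1(y_n)>0$, then $\phi(y_n)\le nr_n$ by right-continuity. By (5.1), the remaining range then contributes at most
$$c\,\frac{\mathbf H_1(y_n)\,q(\mathbf H_1(y_n))}{L(y_n)^2}\le cF(y_n)\phi(y_n)\le cnr_n^2.$$
Thus $\int qw^2\le cnr_n^2$, and $\mathbf EJ_2\le cr_n$.

*3) The term $J_3$.* Wherever $L>0$,
$$\frac{k_n}n\le c\Big(r_nL+\frac{q(L)}{nr_n}\Big).$$
If $L\le k_n/n$, this follows from (5.2) and $r_n\le1$. Otherwise the bracket is at least $2(Lq(L)/n)^{1/2}$, and $Lq(L)\ge k_n^2/(cn)$ by (5.1) and (5.2).

Since $|C_n^*-C|\le|C_n-C|+k_n/n$ and $q(L)\le cL\phi$, we obtain on $\Omega_K$
$$J_3\le cK\big(1+R_n(r_n)\big)\int_{y_n}^b\Big(r_n+\frac\phi{nr_n}\Big)\frac{d\mathbf H_{1,n}}L.$$
The integral has mean at most $cr_n$, by (5.7) and (5.8).

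Choose $K$ so that $\mathbf P(\Omega_K^c)$ is small. Markov's inequality, applied separately to $R_n(r_n)$, to $J_2$ and to the two integrals, completes the proof. $\square$

**Proof of Theorem 3.3(i).** The condition $\tau=0$ holds for all neighbours, so we again treat only $(F,L,G)$. Fix $K\ge2/\eta$. For large $n$, choose $z_n$ with $L(z_n)=Kk_n/n$. Then $z_n\to a_L$.

By (5.1) and (5.2), the expected number of uncensored $Z_i\le z_n$ is
$$n\mathbf H_1(z_n)=Kk_n\frac{\mathbf H_1(z_n)}{L(z_n)}\le cK^2\,\frac{q(L(z_n))\mathbf H_1(z_n)}{L(z_n)}\to0.$$
If there is no such record and $\Omega_K$ holds, then $C_n(Z_i)\ge k_n/n$ at every uncensored $Z_i\le b$. In that case $F_n=F_n^*$ on $(-\infty,b]$. Let $n\to\infty$ and then $K\to\infty$. $\square$

**Proof of Corollary 3.1.** If $I<\infty$, then
$$\frac{q(L(y))\mathbf H_1(y)}{L(y)}\le c\int_{-\infty}^y\phi\,dF\to0\qquad\text{as }y\downarrow a_L.$$
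So (a) implies (b), by Theorem 3.3(i) and (3.2). Clearly (b) implies (c). If $I=\infty$, then $n^{-1/2}=o(r_n)$ by (3.2), and Theorem 3.1(ii) excludes (c). $\square$

**Proof of Corollary 3.2.** If $\rho(k)=0$ for some $k$, then $q$ is bounded. Since $\mathbf H_1/L\le F/\mu$, we have $\tau=0$ in every model.

Otherwise $q(u)\to\infty$ as $u\downarrow0$. Take $F$ uniform on $[0,1]$ and $W$ uniform on $[2,3]$. Choose $l_j\downarrow0$ with $q(l_j)\ge j2^j$. Let $L$ be a continuous distribution function on $[0,1]$ that equals $l_j$ on $[\frac34 2^{-j},2^{-j}]$ for each $j\ge1$. Then $\mathbf H_1(2^{-j})\ge l_j2^{-j}/4$. Hence $\tau=\infty$, and Theorem 3.3(ii) applies. $\square$

## Appendix

Here $(\zeta_i)$ is any stationary sequence with $\alpha\le\rho$, where $\rho$ satisfies Assumption M. Write
$$\nu_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(\zeta_i)-\mathbf Ef(\zeta_i)\big).$$

**Lemma A.1.** *Let $U$ be a function of the record that is uniform on $(0,1)$. Let $0\le f\le w(U)$, with $w$ nonincreasing. Then, for all $n$,*
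$$\mathbf E\sup_{0\le t\le1}\big|\nu_n(f\,\mathbb I_{\{U\le t\}})\big|\le c\Big(\int_0^1q(u)w(u)^2du\Big)^{1/2},$$
*where $c$ depends only on $\rho$.*

**Proof.** Fix $p$ with $2<p<\min(3,\lambda+1)$. For a function $g$, let $Q_g$ be the upper quantile function of $|g(\zeta_0)|$, and put
$$\sigma^2(g)=\sum_{k\in\mathbb Z}|\mathrm{Cov}(g(\zeta_0),g(\zeta_k))|.$$
We use three published results.

- Rio (2017, Theorem 1.1): with the convention $\rho(0)=1$,
$$|\mathrm{Cov}(g(\zeta_0),g'(\zeta_k))|\le2\int_0^{2\rho(k)}Q_gQ_{g'}.$$
- Rio (2017, Theorem 6.3):
$$\mathbf E|\nu_n(g)|^p\le c\,\sigma(g)^p+c\,n^{1-p/2}\int_0^1q^{p-1}Q_g^p. \tag{A.1}$$
Rio's inverse mixing function is at most $q(u/2)\le cq(u)$. Centring $g$ changes only the constant, because $\int_0^1q^{p-1}<\infty$.
- Móricz (1976, Theorem 1): if $\mathbf E|X_i+\dots+X_j|^p\le(m_i+\dots+m_j)^{p/2}$ for all $i\le j$, then the largest absolute partial sum has $p$-th moment at most $c(\sum_jm_j)^{p/2}$.

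If $g_1,\dots,g_r$ have disjoint supports and sum $g$, then
$$\sum_i\sigma^2(g_i)\le c\int_0^1q\,Q_g^2. \tag{A.2}$$
This is Rio's random-sign argument. Fix a lag $k$, let $e_i$ be the sign of the covariance for $g_i$, and let $\epsilon_i$ be independent random signs. The sum of the absolute covariances is the mean over $\epsilon$ of
$$\mathrm{Cov}\Big(\sum_i\epsilon_ie_ig_i(\zeta_0),\ \sum_i\epsilon_ig_i(\zeta_k)\Big).$$
This is at most $2\int_0^{2\rho(k)}Q_g^2$. Summing over $k$ gives (A.2).

For $j\ge0$ put
$$s_j=2^{-j},\quad B_j=(s_j/2,s_j],\quad q_j=q(s_j),\quad w_j=w(s_j/2),\quad m_j=s_jq_jw_j^2,\quad N_j=ns_j/q_j.$$
Then $S:=\sum_jm_j\le4\int qw^2$ and $N_{j+1}\le N_j/2$. For a set $B$ write $f_B=f\,\mathbb I_{\{U\in B\}}$.

*1) Levels with $N_j<1$.* Their total contribution to the expected supremum is at most
$$2\sqrt n\sum_{N_j<1}s_jw_j=2\sum_{N_j<1}\sqrt{m_jN_j}\le c\sqrt S.$$

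*2) Unions of whole levels with $N_j\ge1$.* Let $g=f_{B_i\cup\dots\cup B_j}$ with $i\le j$. Almost everywhere, $Q_g$ is at most $w_l$ on $B_l$ for $i\le l\le j$, at most $w_j$ on $(0,s_j/2]$, and zero beyond $s_i$. By (5.1),
$$\int q^{r-1}Q_g^r\le c\sum_{l=i}^js_lq_l^{r-1}w_l^r\qquad\text{for }r\in\{2,p\}.$$
Moreover,
$$n^{1-p/2}s_lq_l^{p-1}w_l^p=m_l^{p/2}N_l^{1-p/2}\le m_l^{p/2}. \tag{A.3}$$
So (A.1) and (A.2) give $\mathbf E|\nu_n(g)|^p\le c(m_i+\dots+m_j)^{p/2}$. By Móricz's theorem, the maximum over all such unions has mean at most $c\sqrt S$.

*3) Oscillation within a level with $N_j\ge1$.* Let $\mathcal D_k$ be the partition of $B_j$ into $2^k$ equal intervals. Let $k^*$ be the least integer with $2^{k^*}\ge\sqrt{N_j}$. Since $f\ge0$, we may compare any $t$ with the neighbouring endpoints of $\mathcal D_{k^*}$. This gives
$$O_j:=\sup_{t\in B_j}|\nu_n(f_{(s_j/2,t]})|\le\sum_{k=0}^{k^*}\max_{B\in\mathcal D_k}|\nu_n(f_B)|+\sqrt n\,w_js_j2^{-k^*}.$$
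The last term is at most $\sqrt{m_j}$.

Fix $k\le k^*$, and put $\theta=p/2-1$ and $l=\lfloor\theta k\rfloor$. For $D\in\mathcal D_l$, let $g_D=\sum\epsilon_Bf_B$, where the sum runs over $B\in\mathcal D_k$ with $B\subset D$ and the $\epsilon_B$ are independent random signs. By Jensen's inequality,
$$\max_{B\in\mathcal D_k}|\nu_n(f_B)|^p\le\sum_D\Big(\sum_{B\subset D}\nu_n(f_B)^2\Big)^{p/2}\le E_\epsilon\sum_D|\nu_n(g_D)|^p.$$
For every choice of signs, (A.2) and (5.1) give
$$\sum_D\sigma^2(g_D)\le cm_j,\qquad \max_D\sigma^2(g_D)\le cm_j2^{-l(1-1/\lambda)}.$$
Now use (A.1), the identity in (A.3), and $N_j\ge4^{k-1}$:
$$\mathbf E\max_{B\in\mathcal D_k}|\nu_n(f_B)|^p\le cm_j^{p/2}\big(2^{-l\theta(1-1/\lambda)}+2^lN_j^{-\theta}\big)\le cm_j^{p/2}\,2^{-k\theta^2(1-1/\lambda)}.$$

Summing the $L^p$ norms over $k$ yields $\mathbf EO_j^2\le cm_j$. Hence
$$\mathbf E\max_jO_j\le\Big(\sum_j\mathbf EO_j^2\Big)^{1/2}\le c\sqrt S.$$
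The supremum in the lemma is at most the sum of the three contributions. $\square$

## References

Benseradj, H. and Guessoum, Z. (2023). Asymptotic normality of an M-estimator of regression function for truncated-censored data under α-mixing condition. arXiv:2305.04383.

Bradley, R.C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* 10: 507–555.

Chen, Q. and Dai, Y. (2003). Kernel estimation of higher derivatives of density and hazard rate function for truncated and censored dependent data. *Acta Math. Sci.* 23B: 477–486.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12: 1194–1204.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19: 633–667.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30: 63–82.

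Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 31: 393–427.

Lai, T.L. and Ying, Z. (1991). Estimating a distribution function with truncated and censored data. *Ann. Statist.* 19: 417–442.

Liang, H.Y. (2011). Asymptotic normality for regression function estimate under truncation and α-mixing conditions. *Comm. Statist. Theory Methods* 40: 1999–2021.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. verw. Gebiete* 35: 299–314.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Shao, Q.M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24: 2098–2127.

Stute, W. (1993). Almost sure representations of the product-limit estimator for truncated data. *Ann. Statist.* 21: 146–156.

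Stute, W. and Wang, J.L. (2008). The central limit theorem under random truncation. *Bernoulli* 14: 604–622.

Sun, L.Q. and Zhou, X. (2001). Survival function and density estimation for truncated dependent data. *Statist. Probab. Lett.* 52: 47–57.

Tsai, W.Y., Jewell, N.P. and Wang, M.C. (1987). A note on the product-limit estimator under right censoring and left truncation. *Biometrika* 74: 883–886.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* 13: 163–177.

Zhou, Y. and Yip, P.S.F. (1999). A strong representation of the product-limit estimator for left truncated and right censored data. *J. Multivariate Anal.* 69: 261–280.
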